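# The evaluation complexity of variational inequality and fixed point problems for Bregman quasi asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a common solution of a Lipschitz pseudomonotone variational inequality and the fixed point equations of two closed Bregman quasi asymptotically nonexpansive mappings with constants $k_n\downarrow1$. For a strongly convex, Gâteaux differentiable, continuous function $f$ on a reflexive Banach space, we give an inertial hybrid algorithm that converges strongly to the Bregman projection of the starting point onto the solution set, whenever this set is nonempty. If the two mappings are Lipschitz, then $T$ evaluations produce a point with residual $O(\rho(T))$, where
$$\rho(T)=\min_{n\ge1}\big(n/T+k_n-1\big)^{1/2}.$$
For $f=\frac12\|\cdot\|^2$ on any infinite-dimensional smooth and 2-uniformly convex space, we prove that this order is optimal for every such sequence $\{k_n\}$, even among randomized and parallel methods. This improves a theorem of Ali, Hamza and Harbau.

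*2020 Mathematics Subject Classification:* 47H09, 47J25, 65K15, 68Q17.

*Keywords and phrases:* Strong convergence; variational inequality; Bregman quasi asymptotically nonexpansive mapping; evaluation complexity; lower bound.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$. The *variational inequality* for an operator $A:C\to E^*$ has the solution set
$$VI(C,A)=\{p\in C:\langle Ap,u-p\rangle\ge0\ \ \forall u\in C\}.$$
The operator $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. Every monotone operator has this property.

Throughout, $f:E\to\mathbb R$ is continuous, Gâteaux differentiable and strongly convex with constant $\sigma>0$. Its Bregman distance therefore satisfies
$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\frac\sigma2\|x-y\|^2.\tag{1}$$
A mapping $S:C\to C$ is called

- *Bregman quasi asymptotically nonexpansive* with constants $k_n\ge1$, $k_n\to1$, if $Fix(S)\ne\emptyset$ and $D_f(p,S^nx)\le k_nD_f(p,x)$ for all $p\in Fix(S)$, $x\in C$ and $n\ge1$;
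- *uniformly $L$-Lipschitzian* if every power $S^n$ is $L$-Lipschitz;
- *closed* if its graph is norm closed.

Replacing $k_n$ by $\sup_{j\ge n}k_j$, one can always make the constants nonincreasing.

Asymptotically nonexpansive mappings go back to Goebel and Kirk [7]. Kim and Xu [9] gave a strongly convergent hybrid method for them on bounded sets. Ali, Hamza and Harbau [1, Theorem 3.1] combined shrinking projections [19], the extragradient step [12] and inertia [17] to approximate the Bregman projection of a point onto
$$\Omega=Fix(S_1)\cap Fix(S_2)\cap VI(C,A).$$
In their theorem $A$ is monotone and Lipschitz, and $S_1,S_2$ are uniformly Lipschitzian and Bregman quasi asymptotically nonexpansive. Related Bregman shrinking projection theorems are due to Tomizawa [20] and, recently, Uba [21, 22]. These are qualitative convergence results.

Quantitative results are known for a single mapping. When $\sum(k_n-1)<\infty$, Kohlenbach and Lambov [10] and Kohlenbach and Leuştean [11] bounded the number of Mann-type iterations needed to find an approximate fixed point. For a nonexpansive mapping of a Hilbert space, the optimal residual after $T$ evaluations has order $1/T$ (Lieder [13], Park and Ryu [15]).

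For asymptotic mappings, counting iterations hides much of the work, since computing $S^nx$ takes $n$ evaluations of $S$. In this paper we count evaluations and determine how their number depends on the constants $k_n$. The answer is given by
$$\rho(T)=\min_{n\ge1}\Big(\frac nT+k_n-1\Big)^{1/2}.\tag{2}$$
Theorem 3.1 gives a new algorithm that converges to the limit sought in [1] under weaker hypotheses, and reaches residual $O(\rho(T))$ for Lipschitz mappings. Theorem 3.2 gives a matching lower bound for $f=\frac12\|\cdot\|^2$ in infinite dimensions. Theorem 3.3 shows that in Hilbert space the lower bound persists without the variational inequality. To our knowledge, no lower bound depending on $\{k_n\}$ was previously known.

## 2. Preliminaries

For $\zeta\in E^*$, let $\Pi_C\zeta$ be the minimizer of $f-\zeta$ on $C$. It exists and is unique by (1) and reflexivity. The Bregman projection is $\mathrm{Proj}^f_Cx=\Pi_C\nabla f(x)$. A point $z\in C$ equals $\Pi_C\zeta$ if and only if
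$$\langle\zeta-\nabla f(z),u-z\rangle\le0\qquad\forall u\in C.\tag{3}$$
We use the three point identity
$$\langle\nabla f(x)-\nabla f(z),u-z\rangle=D_f(u,z)+D_f(z,x)-D_f(u,x).\tag{4}$$
We also use the fact that the gradient of a continuous, Gâteaux differentiable convex function is norm-to-weak\* continuous [16, Chapter 2].

For a fixed $\lambda>0$, the *residual* of $x\in C$ is
$$\mathrm{res}(x)=\|x-\Pi_C(\nabla f(x)-\lambda Ax)\|+\|x-S_1x\|+\|x-S_2x\|.$$
By (3), it vanishes exactly on $\Omega$.

**Lemma 2.1.** *Let $x,u\in C$.*

*(a) If $h\in E^*$ and $z=\Pi_C(\nabla f(x)+h)$, then $D_f(u,z)\le2D_f(u,x)+\|h\|^2/\sigma$.*

*(b) Let $A$ be $\kappa$-Lipschitz, $\theta:=1-\lambda\kappa/\sigma>0$ and $z=\Pi_C(\nabla f(x)-\lambda Ax)$. If $\langle Az,u-z\rangle\le0$, then $\theta D_f(z,x)\le D_f(u,x)$.*

*Proof.* For $z=\Pi_C(\nabla f(x)+h)$, relations (3) and (4) give
$$D_f(u,z)+D_f(z,x)\le D_f(u,x)+\langle h,z-u\rangle.$$
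By (1) and Young's inequality,
$$\langle h,z-u\rangle\le\|h\|(\|z-x\|+\|u-x\|)\le D_f(z,x)+D_f(u,x)+\|h\|^2/\sigma,$$
which proves (a). In (b) we have $h=-\lambda Ax$, and the claim follows from
$$\langle h,z-u\rangle\le\lambda\langle Ax-Az,u-z\rangle\le\frac{\lambda\kappa}\sigma\big(D_f(z,x)+D_f(u,z)\big).\qquad\square$$

The next lemma is standard.

**Lemma 2.2.** *If $A$ is continuous and pseudomonotone, then*
$$VI(C,A)=\{p\in C:\langle Az,p-z\rangle\le0\ \ \forall z\in C\}.$$
*If $S$ is closed and Bregman quasi asymptotically nonexpansive, then $Fix(S)$ is closed and convex.*

*Proof.* Pseudomonotonicity gives one inclusion. For the other, take $z=p+s(u-p)$ with $u\in C$ and let $s\downarrow0$.

The set $Fix(S)$ is closed because $S$ is closed. Let $x=sp+(1-s)p'$ with $p,p'\in Fix(S)$ and $s\in[0,1]$. The function $u\mapsto D_f(u,S^nx)-D_f(u,x)$ is affine, so
$$D_f(x,S^nx)\le(k_n-1)\big(sD_f(p,x)+(1-s)D_f(p',x)\big)\to0.$$
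Thus $S^nx\to x$ and $S(S^nx)\to x$, whence $Sx=x$. $\square$

If $E$ is smooth and 2-uniformly convex, then $f=\frac12\|\cdot\|^2$ satisfies our standing assumptions for some $\sigma\in(0,1]$. For $L_p$ and $\ell_p$ with $1<p\le2$, one may take $\sigma=p-1$ (see [2]).

**Lemma 2.3.** *Let $E$ be infinite-dimensional and smooth, $f=\frac12\|\cdot\|^2$ and $0<\xi\le\frac12$. Then $E$ has subspaces $F$ of every finite dimension carrying an inner product $(\cdot,\cdot)$, with norm $|\cdot|$, such that $|x|\le\|x\|\le(1+\xi)|x|$ on $F$ and*
$$|\langle\nabla f(x),y\rangle-(x,y)|\le\xi,\qquad\big|2D_f(y,x)-|y-x|^2\big|\le\xi\tag{5}$$
*for all $x,y\in F$ with $|x|,|y|\le1$.*

*Proof.* Put $\eta=(\xi/32)^2$. Dvoretzky's theorem [6] provides subspaces of every finite dimension with a Euclidean norm satisfying $|x|\le\|x\|\le(1+\eta)|x|$. On such a subspace, $0\le f(x)-\frac12|x|^2\le\frac32\eta|x|^2$. For $|x|,|y|\le1$ and $t=\sqrt\eta$, convexity gives
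$$\langle\nabla f(x),y\rangle\le\frac{f(x+ty)-f(x)}t\le(x,y)+\frac t2+\frac{6\eta}t\le(x,y)+7\sqrt\eta.$$
Replacing $y$ by $-y$ gives the first estimate in (5). It follows that $|D_f(y,x)-\frac12|y-x|^2|\le\frac32\eta+14\sqrt\eta\le\xi/2$. $\square$

**Definition 2.4.** A *$(T,Q)$-method* has access to an unknown mapping $S:C\to C$ only through its values. In each of $T$ rounds it asks for the values of $S$ at up to $Q$ points of $C$, and it then returns a point $\hat x\in C$. The queries and the output are measurable functions of the answers from earlier rounds and of a random seed. All other data of the problem are known, and all other computation is free.

## 3. Main results

When $k_n>1$, the inequality $D_f(u,S^nw)\le k_nD_f(u,w)$ need not define a convex set of points $u$. In [1] it is relaxed by a tolerance involving $\sup_{p\in\Omega}D_f(p,w)$. We instead add one real variable, using the lifting familiar from Bregman Voronoi diagrams [4]. Given $x_0\in C$, put
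$$\widehat D(u,t;w)=t+D_f(u,w)-D_f(u,x_0).$$
This function is continuous and affine in $(u,t)$, and it equals $D_f(u,w)$ when $t=D_f(u,x_0)$. The variational inequality is handled by a separating half-space, as in [18].

**Theorem 3.1.** *Let $A:C\to E^*$ be pseudomonotone and $\kappa$-Lipschitz, and let $0<\lambda<\sigma/\kappa$. Let $S_1,S_2:C\to C$ be closed and Bregman quasi asymptotically nonexpansive with a common nonincreasing sequence $k_n\to1$. Assume that $\Omega\ne\emptyset$. Fix $\alpha\ge0$ and $x_1=x_0\in C$, and put*
$$m_n=\min\{m\ge1:k_m\le1+1/n\},\qquad C_1=\{(u,t)\in C\times\mathbb R:D_f(u,x_0)\le t\}.$$
*For $n\ge1$, choose any $h_n\in E^*$ with $\|h_n\|\le\alpha\sigma\|x_n-x_{n-1}\|$, and define*
$$\begin{cases}
w_n=\Pi_C(\nabla f(x_n)+h_n),\\
z_n=\Pi_C(\nabla f(w_n)-\lambda Aw_n),\\
Y_n=\{S_i^{\,j}w_n:\ i\in\{1,2\},\ j\in\{m_n,m_n+1\}\},\\
C_{n+1}=\big\{(u,t)\in C_n:\ \langle Az_n,u-z_n\rangle\le0,\\
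\qquad\qquad\widehat D(u,t;y)\le(1+\tfrac1n)\widehat D(u,t;w_n)\ \ \forall y\in Y_n\big\},\\
(x_{n+1},t_{n+1})=\operatorname{argmin}\{D_f(u,x_0)+t:\ (u,t)\in C_{n+1}\}.
\end{cases}\tag{6}$$
*Let $q=\mathrm{Proj}^f_\Omega x_0$ and $d=D_f(q,x_0)$.*

*(a) The sequences $\{x_n\}$, $\{w_n\}$ and $\{z_n\}$ are well defined and converge strongly to $q$.*

*(b) Suppose also that $S_1$ and $S_2$ are $L$-Lipschitz. Put $\theta=1-\lambda\kappa/\sigma$ and*
$$K=\big(8(1+L)+\sqrt{2/\theta}\,\big)\sqrt{10(1+\alpha^2)/\sigma}.$$
*Then, for every $N\ge1$,*
$$\min_{n\le N}\mathrm{res}(w_n)\le K\sqrt{d/N}.\tag{7}$$
*If $\rho(T)\le\frac13$, then within a total of $T$ evaluations of $A$, $S_1$ and $S_2$ the algorithm finds a point $w_n$ with*
$$\mathrm{res}(w_n)\le4K\sqrt d\,\rho(T).\tag{8}$$

The vector $h_n$ is the inertial term. In a Hilbert space with $f=\frac12\|\cdot\|^2$, the choice $h_n=\alpha_n(x_n-x_{n-1})$ gives $w_n=P_C(x_n+\alpha_n(x_n-x_{n-1}))$, and any bounded real sequence $\{\alpha_n\}$ is allowed.

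*Proof.* By Lemma 2.2, $\Omega$ is closed and convex, so $q$ exists.

**Step 1. The algorithm is well defined.** Each $C_n$ is closed and convex, being the intersection of $C_1$ with closed affine constraints. We have $\widehat D(q,d;w)=D_f(q,w)$ for every $w$. Since $k_{m_n+1}\le k_{m_n}\le1+1/n$, the pair $(q,d)$ satisfies the constraints indexed by $Y_n$. It satisfies the remaining constraint by Lemma 2.2. By induction, $(q,d)\in C_n$ for all $n$.

The function $\Phi(u,t)=D_f(u,x_0)+t$ is continuous and convex, and it is coercive on $C_1$. Hence it has a minimizer $(x_n,t_n)$ on $C_n$; for $n=1$ this is $(x_0,0)$. Write $\phi_n=\Phi(x_n,t_n)$. For $(u,t)\in C_n$, identity (4) and first-order optimality give
$$\Phi(u,t)-\phi_n=D_f(u,x_n)+\big[\langle\nabla f(x_n)-\nabla f(x_0),u-x_n\rangle+t-t_n\big]\ge D_f(u,x_n).\tag{9}$$
In particular, the minimizer is unique.

**Step 2. Summability.** By (9) and the inclusion $(q,d)\in C_n$,
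$$0=\phi_1\le\phi_n\le2d,\qquad D_f(x_l,x_n)\le\phi_l-\phi_n\quad(l\ge n).\tag{10}$$
Put $b_n=D_f(x_{n+1},w_n)$ and $\phi_0=0$. Since $\|h_n\|^2/\sigma\le2\alpha^2D_f(x_n,x_{n-1})$, Lemma 2.1(a) yields
$$b_n\le2(\phi_{n+1}-\phi_n)+2\alpha^2(\phi_n-\phi_{n-1}).$$
Therefore
$$\sum_{n\le N}b_n\le4(1+\alpha^2)d\qquad(N\ge1).\tag{11}$$

**Step 3. Estimates at a single step.** Put $g_n=\big((b_n+d/n)/\sigma\big)^{1/2}$ and $r=t_{n+1}-D_f(x_{n+1},x_0)$. By (10), $0\le r\le2d$. For $y\in Y_n$, the constraint in (6), evaluated at $(x_{n+1},t_{n+1})$, reads
$$D_f(x_{n+1},y)+r\le(1+\tfrac1n)(b_n+r).$$
Hence $D_f(x_{n+1},y)\le2b_n+2d/n$. By (1), we get $\|x_{n+1}-y\|\le2g_n$ and $\|x_{n+1}-w_n\|\le\sqrt2\,g_n$. Also, Lemma 2.1(b) with $x=w_n$ and $u=x_{n+1}$ gives $\theta D_f(z_n,w_n)\le b_n$. Thus
$$\|y-w_n\|\le4g_n\quad(y\in Y_n),\qquad\|z_n-w_n\|\le\sqrt{2/\theta}\,g_n.\tag{12}$$

**Step 4. Strong convergence.** By (10) and (1), $\{x_n\}$ is a Cauchy sequence. Let $\bar x\in C$ be its limit. By (11), $g_n\to0$. Step 3 then shows that $w_n$, $z_n$, $S_i^{m_n}w_n$ and $S_i(S_i^{m_n}w_n)$ all converge to $\bar x$. Since $S_i$ is closed, $S_i\bar x=\bar x$.

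For $u\in C$, relation (3) gives
$$\langle\nabla f(w_n)-\nabla f(z_n),u-z_n\rangle\le\lambda\langle Aw_n,u-z_n\rangle.$$
Here $\nabla f(w_n)-\nabla f(z_n)\to0$ weakly, while $u-z_n$ converges in norm. Hence $\langle A\bar x,u-\bar x\rangle\ge0$, and so $\bar x\in\Omega$.

Finally, $2D_f(x_n,x_0)\le\phi_n\le2d$ gives $D_f(\bar x,x_0)\le d$. Therefore $\bar x=q$, which proves (a).

**Step 5. The rate.** By (12),
$$\|w_n-S_iw_n\|\le\|w_n-S_i^{m_n+1}w_n\|+L\|S_i^{m_n}w_n-w_n\|\le4(1+L)g_n.$$
Hence $\mathrm{res}(w_n)\le(8(1+L)+\sqrt{2/\theta})g_n$. There are at least $N/2$ integers $n$ in $(N/2,N]$. By (11), one of them satisfies $b_n\le8(1+\alpha^2)d/N$, and then $g_n^2\le10(1+\alpha^2)d/(\sigma N)$. This proves (7).

Iteration $n$ uses $2m_n+4\le6m_n$ evaluations, and these also determine $\mathrm{res}(w_n)$. Let $\rho=\rho(T)\le\frac13$, let $m$ attain the minimum in (2), and put $N=\lfloor1/(6\rho^2)\rfloor\ge1/(12\rho^2)$. For $n\le N$ we have $k_m-1\le\rho^2\le1/n$, so $m_n\le m$. The first $N$ iterations therefore use at most $6Nm\le m/\rho^2\le T$ evaluations. Now (8) follows from (7). $\square$

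We turn to the lower bound. It uses three established devices:

- a chain that reveals one direction per query [14, 15];
- random directions combined with flat regions [5, 23];
- passage to a normed space through Dvoretzky's theorem (cf. [8]).

The constants $k_n$ enter through one extra coordinate, which records how far the chain is from its fixed point. This coordinate makes the first powers of $S$ slightly expansive, and the slow contraction along the chain compensates for it in later powers.

**Theorem 3.2.** *Let $E$ be infinite-dimensional, smooth and 2-uniformly convex, and let $f=\frac12\|\cdot\|^2$. Let $\lambda\in(0,1]$, let $\{k_n\}$ be any sequence in $[1,\infty)$, and let $T,Q$ be positive integers. There are a closed convex set $C\ni0$ and a linear, monotone, 1-Lipschitz operator $A$ such that for every $(T,Q)$-method there is a mapping $S:C\to C$ with the following properties.*

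*(i) $Fix(S)=\{p\}$, where $p\in VI(C,A)$ and $D_f(p,0)\le1$.*

*(ii) $S$ is uniformly 2-Lipschitzian, and $D_f(p,S^nx)\le k_nD_f(p,x)$ for all $x\in C$ and $n\ge1$. If $E$ is a Hilbert space, then moreover $\|S^nx-S^ny\|^2\le k_n\|x-y\|^2$ for all $x,y\in C$.*

*(iii) For $S_1=S$ and $S_2=I$, the output satisfies, with probability at least $\frac12$,*
$$\mathrm{res}(\hat x)\ge\frac\lambda{100}\min\{1,\rho(T)\},\qquad\|\hat x-p\|\ge\frac1{23}.$$

*Proof.* **Step 1. The set and the operator.** Put
$$\varepsilon=\tfrac12\min\{1,\rho(T)\}>0,\qquad s=\frac{1+\varepsilon^2}{1+4\varepsilon^2}<1,\qquad c=\sqrt{\frac T{T+1}},\qquad\tau=\frac{1-c}2.$$
Let $M=2T$ and $p_j=c^{2j}/(2\sqrt T)$ for $1\le j\le M$. Since $(1+1/T)^{2T}<8$,
$$p_{j+1}=c^2p_j,\qquad p_j\ge p_M\ge\frac1{16\sqrt T},\qquad\sum_jp_j^2\le\frac12.\tag{13}$$
Choose $\xi>0$ with $\xi\le\lambda\varepsilon/200$ and $2\xi\le(1-s)(\tau p_M)^2$. Take $F$ from Lemma 2.3 with
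$$\dim F\ge M+\frac{2(TQ+1)M}{(\tau p_M)^2}.\tag{14}$$
If $E$ is a Hilbert space, we use its own inner product on $F$.

Let $C=\{x\in F:|x|\le1\}$, and fix $v\in F$ with $|v|=1$. Extend the functional $(\cdot,v)$ to $v^*\in E^*$ with $\|v^*\|\le1$, and put $Ax=\langle v^*,x\rangle v^*$. This operator is linear, monotone and 1-Lipschitz.

**Step 2. The mapping.** Let $e_1,\dots,e_M\in F$ be orthonormal and orthogonal to $v$. Put $p=\sum_jp_je_j$, and define $\delta=(\delta_1,\dots,\delta_M):C\to\mathbb R^M$ by
$$\delta_j(x)=\min\big\{cp_j,\ \max\{0,\ (1-\tau)p_j-(x,e_j)\}\big\}.$$
We also write $|\cdot|$ for the Euclidean norm of $\mathbb R^M$. Each $\delta_j$ is a 1-Lipschitz function of $(x,e_j)$, so $|\delta(x)-\delta(y)|\le|x-y|$. Since $1-2\tau=c$,
$$\delta_j(x)=cp_j\ \text{ if }(x,e_j)\le\tau p_j,\qquad\delta(x)=0\ \text{ if }|x-p|\le\tau p_M.\tag{15}$$
Define
$$Gx=p-c\sum_{j<M}\delta_j(x)e_{j+1},\qquad r(x)=c\varepsilon|\delta(x)|,\qquad Sx=Gx+r(x)v.\tag{16}$$
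The coefficient of $e_{j+1}$ in $Gx$ is $c(cp_j-\delta_j(x))\in[0,p_{j+1}]$. Hence $|Gx|\le|p|$ and $|Sx|^2\le(1+\varepsilon^2)|p|^2\le1$. Thus $S$ maps $C$ into $C$, and $Sp=p$.

**Step 3. Proof of (i) and (ii).** From (16),
$$|\delta(Sx)-\delta(Sy)|\le c|\delta(x)-\delta(y)|,\qquad|Sx-Sy|^2\le c^2(1+\varepsilon^2)|\delta(x)-\delta(y)|^2.$$
By Bernoulli's inequality and (2),
$$k_nc^{-2n}\ge k_n(1+n/T)\ge k_n+n/T\ge1+\rho(T)^2\ge1+4\varepsilon^2.$$
Consequently,
$$|S^nx-S^ny|^2\le(1+\varepsilon^2)c^{2n}|x-y|^2\le s\,k_n|x-y|^2.\tag{17}$$
The first inequality shows that $Fix(S)=\{p\}$. It also shows that every $S^n$ is Lipschitz for $\|\cdot\|$ with constant $(1+\xi)\sqrt{1+\varepsilon^2}\le2$. Since $Ap=0$ and $\frac12\|p\|^2\le1$, we obtain (i). The assertion for Hilbert spaces is contained in (17).

It remains to prove the Bregman inequality. If $|x-p|\le\tau p_M$, then $S^nx=p$ by (15). Otherwise (5), (17) and the choice of $\xi$ give
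$$2D_f(p,S^nx)\le s\,k_n|x-p|^2+\xi\le k_n\big(|x-p|^2-\xi\big)\le2k_nD_f(p,x).$$

**Step 4. A lower bound for the residual.** Let $x\in C$ and $z=\Pi_C(\nabla f(x)-\lambda Ax)$. Taking $u=z-(z,v)v\in C$ in (3) gives
$$\lambda(x,v)(z,v)\le(z,v)\langle\nabla f(x)-\nabla f(z),v\rangle.$$
If $(x,v)(z,v)>0$, this and (5) yield $\lambda|(x,v)|\le|x-z|+2\xi$. Otherwise $|(x,v)|\le|x-z|$, and the same inequality holds because $\lambda\le1$. Since $\|x-Sx\|\ge|(x,v)-r(x)|$, we conclude that
$$\mathrm{res}(x)\ge\lambda r(x)-2\xi.\tag{18}$$

**Step 5. The last $T$ directions stay hidden.** Choose the orthonormal system $(e_j)$ uniformly at random in the orthogonal complement of $v$, independently of the seed of the method. Let $S^{[i]}$ be defined by (16) with $\delta_j(x)$ replaced by $cp_j$ for all $j\ge i$. The coefficients of $e_{i+1},\dots,e_M$ then vanish, so $S^{[i]}$ depends only on $e_1,\dots,e_i$.

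Consider the auxiliary run in which round $i$ is answered by $S^{[i]}$, and regard the output as the only query of round $T+1$. A query $x$ of round $i$ depends only on the seed and on $e_1,\dots,e_{i-1}$. Conditionally on these, each $e_j$ with $j\ge i$ is uniformly distributed on the unit sphere of a subspace of dimension at least $\dim F-M$. Hence $\mathbb E(x,e_j)^2\le1/(\dim F-M)$.

There are at most $(TQ+1)M$ such pairs $(x,j)$. By Chebyshev's inequality and (14), the following event has probability at least $\frac12$:
$$(x,e_j)\le\tau p_j\quad\text{for every }i\le T+1,\text{ every query }x\text{ of round }i,\text{ and every }j\ge i.$$
On this event, (15) shows that $S^{[i]}x=Sx$ at each query of round $i$. By induction on $i$, the true run coincides with the auxiliary run. Its output therefore satisfies $\delta_j(\hat x)=cp_j$ for $T<j\le2T$. By (13) and $c^2\ge\frac12$,
$$|\delta(\hat x)|\ge\frac c{16},\qquad r(\hat x)\ge\frac\varepsilon{32}.\tag{19}$$
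By Fubini's theorem, there is a fixed system $(e_j)$ for which (19) holds with probability at least $\frac12$ over the seed. Whenever (19) holds, (18) gives
$$\mathrm{res}(\hat x)\ge\lambda\varepsilon\big(\tfrac1{32}-\tfrac1{100}\big)\ge\frac{\lambda\varepsilon}{50},$$
and also $\|\hat x-p\|\ge|\delta(\hat x)-\delta(p)|\ge c/16\ge1/23$. This proves (iii). $\square$

If a larger absolute Lipschitz constant is allowed, the fixed point problem for one mapping is already as hard as the common problem.

**Theorem 3.3.** *There are absolute constants $L_0,c_0>0$ with the following property. Let $E$ be an infinite-dimensional Hilbert space, and let $\{k_n\}$, $T$, $Q$ be as in Theorem 3.2. There is a bounded closed convex set $C'\ni0$ such that for every $(T,Q)$-method there is a uniformly $L_0$-Lipschitzian mapping $U:C'\to C'$ satisfying*
$$Fix(U)=\{p\},\qquad\|p\|\le1,\qquad\|U^ny-p\|^2\le k_n\|y-p\|^2\quad(y\in C',\ n\ge1),$$
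*and such that $\|\hat x-U\hat x\|\ge c_0\min\{1,\rho(T)\}$ with probability at least $\frac12$.*

*Proof.* Keep the preceding notation, with $\lambda=1$. Let $H\subset F^\perp$ be a copy of $\ell_2$, with closed unit ball $B$. By Benyamini and Sternfeld [3], there is a Lipschitz retraction $R$ of $B$ onto its unit sphere. Let $\Lambda$ be its Lipschitz constant. Composing with the metric projection onto $B$, we extend $R$ to a $\Lambda$-Lipschitz map on $H$ with $Rz=z/\|z\|$ for $\|z\|\ge1$.

Put $Z(a,z)=-aR(z/a)$ for $a>0$, and $Z(0,z)=0$. This map is $\Lambda$-Lipschitz in $z$. For $0<a'\le a$, the quantity $a'\|R(z/a)-R(z/a')\|$ vanishes if $\|z\|\ge a$, and it is at most $\Lambda(a-a')$ otherwise. Hence $Z$ is $(1+\Lambda)$-Lipschitz in $a$. Define
$$C'=C+B,\qquad U(x+z)=Gx+Z(r(x),z)\quad(x\in C,\ z\in B).$$
Since $r\le1$, this is a self-map of $C'$.

The numbers $r_n=r(G^nx)$ are nonincreasing in $n$, and each is a 1-Lipschitz function of $x$. It follows by induction that $U^n(x+z)=G^nx+z^{(n)}$, where
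$$z^{(n)}=(-1)^nr_{n-1}R(z/r_0),$$
with $z^{(n)}=0$ if $r_0=0$. Since $S^nx=G^nx+r_{n-1}v$, we have $\|U^n(x+z)-p\|=|S^nx-p|$. Thus (17) gives the required inequality and $Fix(U)=\{p\}$.

Mark the quantities belonging to a second point by a tilde. Using $r_{n-1}\le r_0$, we obtain
$$\|z^{(n)}-\tilde z^{(n)}\|\le|r_{n-1}-\tilde r_{n-1}|+|r_0-\tilde r_0|+\|z^{(1)}-\tilde z^{(1)}\|.$$
As $G$ is nonexpansive, $U$ is uniformly Lipschitzian with $L_0=4+2\Lambda$.

For $a>0$ we have $R(Z(a,z)/a)=-R(z/a)$, and so $\|z-Z(a,z)\|\ge2a/\Lambda$. Step 5 of the preceding proof applies to $U$ with the same replacement of the $\delta_j$. It gives (19) for the $F$-component of the output. The claim follows with $c_0=1/(32\Lambda)$. $\square$

**Remark 3.4.** These results improve [1, Theorem 3.1] in the following respects.

- Strong convergence is supplemented by the bound (8). Its order is optimal for each nonincreasing sequence $k_n\to1$ in the spaces of Theorem 3.2. By part (iii) of that theorem, no uniform rate is possible there for the distance to the solution.
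- The scheme in [1] uses $\sup_{p\in\Omega}D_f(p,w_n)$, which is finite only for bounded $\Omega$. Algorithm (6) uses no information about $\Omega$.
- Convergence needs no Lipschitz condition on $S_1,S_2$, and (8) needs none on their higher powers. The operator $A$ need only be pseudomonotone, and the inertial coefficients need only be bounded.
- Uniform Fréchet differentiability of $f$ is not needed. Strong convexity is also used in [1], where $\sigma$ appears in the step size restriction.

Some change of the scheme or its conditions is necessary. The conditions in [1] allow the weight $a_n$ of $S_1$ to vanish identically. With $A=0$ and $S_2=I$, the iterates then stay at $x_0$ whatever $S_1$ is.

**Remark 3.5.** Our complexity bounds count evaluations only, and not the work of solving the convex subproblems in (6). The lower bounds are proved for $f=\frac12\|\cdot\|^2$ in infinite dimensions. In that setting no inertial rule can improve the worst-case order, which is already attained with $h_n=0$.

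## 4. Examples

**Example 4.1.** Balancing the two terms in (2) gives the following orders.

| $k_n-1$ | suitable $n$ in (2) | order of $\rho(T)$ |
|---|---|---|
| $0$ | $1$ | $T^{-1/2}$ |
| $2^{-n}$ | $\log_2T$ | $(\log T/T)^{1/2}$ |
| $n^{-a}$, $a>0$ | $T^{1/(1+a)}$ | $T^{-a/(2a+2)}$ |
| $1/\log(n+1)$ | $\sqrt T$ | $(\log T)^{-1/2}$ |

Thus, for $k_n=1+n^{-a}$ and in the spaces of Theorem 3.2, reaching residual $\varepsilon$ takes of the order of $\varepsilon^{-2-2/a}$ evaluations in the worst case. For the last sequence in the table, no polynomial bound in $1/\varepsilon$ is possible.

**Example 4.2.** Let $C=E=\mathbb R^2$, $f=\frac12\|\cdot\|^2$, $A(a,b)=(0,b)$ and $S_2=I$. Define $S_1(a,b)=(a,\frac b2\sin\frac1b)$ for $b\ne0$ and $S_1(a,0)=(a,0)$. Then $S_1$ is continuous and quasi nonexpansive but not Lipschitz, and $\Omega=\mathbb R\times\{0\}$ is unbounded. Theorem 3.1(a) applies, whereas the hypotheses of [1] fail.

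## 5. Corollaries

We first specialize to the spaces of [1, Corollaries 5.1 and 5.2].

**Corollary 5.1.** *Let $E$ be an infinite-dimensional $L_p$ or $\ell_p$ space with $1<p\le2$, and let $f=\frac12\|\cdot\|^2$, $\lambda=(p-1)/2$ and $k_n\downarrow1$. Consider all problems of Theorem 3.1(b) with these constants and with $\kappa=1$, $L=2$, $d\le1$. For integers $T$ with $\rho(T)\le\frac13$, the smallest residual that a deterministic method can guarantee with $T$ evaluations lies between $c_p\rho(T)$ and $c_p'\rho(T)$. The constants $c_p,c_p'>0$ depend only on $p$.*

*Proof.* Apply Theorem 3.1(b) with $\sigma=p-1$ and $\alpha=0$, and Theorem 3.2 with $Q=1$ and $x_0=0$. $\square$

**Corollary 5.2.** *Let $E$ be an infinite-dimensional Hilbert space, $f=\frac12\|\cdot\|^2$, $\lambda=\frac12$ and $k_n\downarrow1$. Consider all problems in which $A$ is monotone and 1-Lipschitz, $\Omega\neq\emptyset$, $d\le1$, and*
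$$\|S_i^nx-S_i^ny\|^2\le k_n\|x-y\|^2\qquad(x,y\in C,\ n\ge1,\ i=1,2).$$
*For integers $T$ with $\rho(T)\le\frac13$, the smallest residual that a deterministic method can guarantee with $T$ evaluations lies between $\rho(T)/200$ and $c'\sqrt{k_1}\,\rho(T)$, where $c'$ is an absolute constant.*

*Proof.* Use Theorem 3.1(b) with $\sigma=1$, $\alpha=0$ and $L=\sqrt{k_1}$, together with the Hilbert space assertion of Theorem 3.2. $\square$

Finally, a small residual can be found without knowing the constants $k_n$.

**Corollary 5.3.** *Assume the hypotheses of Theorem 3.1(b). There are methods that do not use $\{k_n\}$ and have the following properties.*

*(a) Given $T\ge1$, put $T'=T/(1+\log_2T)$. If $\rho(T')\le\frac14$, then a point with residual at most*
$$5K\sqrt d\,\rho(T')\le5K\sqrt{d(1+\log_2T)}\;\rho(T)$$
*is found with at most $T$ evaluations.*

*(b) Given $N\ge1$ and a number $\beta\ge K\sqrt d$, a point with residual at most $\beta/\sqrt N$ is found with at most $24Nm_N$ evaluations.*

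*Proof.* By an *$m$-run* we mean algorithm (6) with every $m_n$ replaced by $m$, stopped if some $C_{n+1}$ is empty. The proof of (7) uses the exponents only through the inequalities $k_{m_n}\le1+1/n$ for $n\le N$. Hence, if $k_m\le1+1/N$, the $m$-run completes $N$ iterations and satisfies (7).

(a) For each power of two $m\le T$, perform the $m$-run with a budget of $T'$ evaluations. Return the point of smallest computed residual. Let $\rho=\rho(T')$, let $m'$ attain the minimum defining it, and let $m$ be the power of two in $[m',2m')$. Then $m\le2T'\rho^2\le T$. For $N=\lfloor1/(12\rho^2)\rfloor\ge1/(24\rho^2)$, we have $k_m\le1+\rho^2\le1+1/N$ and $6Nm\le m'/\rho^2\le T'$. So (7) gives the first bound. The second follows from (2).

(b) Perform at most $N$ iterations of the $m$-run for $m=1,2,4,\dots$, until a residual at most $\beta/\sqrt N$ appears. This happens for some $m<2m_N$, and the total cost is at most $12Nm\le24Nm_N$. $\square$

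## References

[1] B. Ali, A. M. Hamza, M. H. Harbau, *An inertial Bregman hybrid algorithm for approximating solutions of fixed point and variational inequality problem in real Banach spaces*, Mat. Vesnik, **74(3)** (2022), 174–188.

[2] K. Ball, E. A. Carlen, E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math., **115** (1994), 463–482.

[3] Y. Benyamini, Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc., **88** (1983), 439–445.

[4] J.-D. Boissonnat, F. Nielsen, R. Nock, *Bregman Voronoi diagrams*, Discrete Comput. Geom., **44** (2010), 281–307.

[5] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., **184** (2020), 71–120.

[6] A. Dvoretzky, *Some results on convex bodies and Banach spaces*, Proc. Internat. Sympos. Linear Spaces, Jerusalem, 1961, 123–160.

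[7] K. Goebel, W. A. Kirk, *A fixed point theorem for asymptotically nonexpansive mappings*, Proc. Amer. Math. Soc., **35** (1972), 171–174.

[8] C. Guzmán, A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, **31** (2015), 1–14.

[9] T.-H. Kim, H.-K. Xu, *Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups*, Nonlinear Anal., **64** (2006), 1140–1152.

[10] U. Kohlenbach, B. Lambov, *Bounds on iterations of asymptotically quasi-nonexpansive mappings*, Proc. Internat. Conf. on Fixed Point Theory and Applications (Valencia, 2003), Yokohama Publishers, 2004, 143–172.

[11] U. Kohlenbach, L. Leuştean, *Asymptotically nonexpansive mappings in uniformly convex hyperbolic spaces*, J. Eur. Math. Soc., **12** (2010), 71–92.

[12] G. M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Ekonom. Mat. Metody, **12** (1976), 747–756.

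[13] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., **15** (2021), 405–418.

[14] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] J. Park, E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. 39th International Conference on Machine Learning, 2022.

[16] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

[17] B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Comput. Math. Math. Phys., **4(5)** (1964), 1–17.

[18] M. V. Solodov, B. F. Svaiter, *A new projection method for variational inequality problems*, SIAM J. Control Optim., **37** (1999), 765–776.

[19] W. Takahashi, Y. Takeuchi, R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341** (2008), 276–286.

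[20] Y. Tomizawa, *A strong convergence theorem for Bregman asymptotically quasi-nonexpansive mappings in the intermediate sense*, Fixed Point Theory Appl., **2014**, Article 154.

[21] M. O. Uba, *Perturbation-resilient inertial Krasnosel'skii-type hybrid retractions for generalized nonexpansive mappings*, arXiv:2606.00528 (2026).

[22] M. O. Uba, *Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints*, arXiv:2608.04427 (2026).

[23] B. Woodworth, N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, **29** (2016).
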